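# Nearly Tight Unique-Games Hardness of Page Selection in Distributed PageRank Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed PageRank algorithms of Suzuki and Ishii, pages may update in any order, and a good order can be far faster than the power method. We show that, under the Unique Games Conjecture, this gain is NP-hard to detect. First, fix any teleportation parameter $m$ and accuracy $\varepsilon$. It is hard to tell whether one sweep reaches that accuracy or every sequence of single-page updates needs about half the work of the power method. Second, fix $\eta>0$ and a sufficiently small $m$. It is hard to tell whether the work of $m^{-\eta}\ln(1/\varepsilon)$ sweeps suffices for all $\varepsilon\le1/2$ or that of $m^{-(1-\eta)}\ln(1/\varepsilon)$ sweeps is necessary, even with exact updates on groups of up to $n^{1-\eta}$ of the $n$ pages. If the Exponential Time Hypothesis also holds, no polynomial-time algorithm approximates the optimal work within $n^{c/\log\log n}$, for some $c>0$. The proofs rest on an unconditional speed limit for all sequences of page updates on regular graphs.

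## I. Introduction

PageRank measures the importance of a web page by how often a random surfer visits it [1]. The surfer follows hyperlinks and, with probability $m$ at each step, restarts from a random page. The standard way to compute these values is the power method, which takes about $m^{-1}\ln(1/\varepsilon)$ passes over the graph to guarantee accuracy $\varepsilon$.

In systems and control, the computation has been studied as a multi-agent problem in which each page maintains its own value [2], [3]. Suzuki and Ishii [4] gave a family of algorithms that use only outgoing links and approach PageRank monotonically from below. Convergence holds for any order in which all pages keep updating, and a whole group of pages may perform an exact local update. The single-page update is also known as a push [5], [6].

This freedom raises the question of which pages to select. The experiments in [4] show that the choice affects the speed, and better selection schemes are left there for future work. Avrachenkov, Brown, and Litvak [7] pose optimal scheduling for a more general method as a dynamic program, and solve it numerically for a three-block model. Random and greedy rules are analyzed in [8], [9]. These works leave open whether an efficient rule can come close to the best selection on every graph.

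We answer this question negatively, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture (UGC) [10]. A proof of the UGC has been announced [11]; we keep it as an explicit hypothesis. Our first hardness result applies to every fixed $m$ and $\varepsilon$. For instance, with $m=0.15$, the power method guarantees an error reduction of $10^{-6}$ after 86 iterations. Under the UGC, it is NP-hard to distinguish graphs where a single sweep achieves this from graphs where no sequence of $42n$ page updates does.

The main result concerns convergence rates and includes web clustering. For small $m$, it is equally hard to tell whether the best selection saves almost the whole factor $1/m$ or almost none of it, at all accuracies simultaneously. Under the Exponential Time Hypothesis (ETH) [12] as well, the gap becomes nearly polynomial in $n$. At accuracy $n^{-2}$, the power method is always within a factor $O(m^{-1}\log n)$ of the best selection. Under these two hypotheses, no efficient rule can improve the exponent of $1/m$ in this guarantee.

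The proofs have two new ingredients. The first is a speed limit for regular graphs. It bounds the progress of an arbitrarily long update sequence by how much a *single ordering* of the pages can favor forward links over backward ones. For symmetric problems, the energy calculation behind it is standard (see, e.g., [8]), and its constant 2 is familiar from the theory of cyclic orderings [13]. We control the additional nonsymmetric term by rounding the sequence to a random ordering, which connects the problem to the hardness theorem of [14]. The second ingredient is a composition of web graphs that multiplies the gaps. It applies to all schedules, including those that interleave work on different parts of the graph or update large groups.

Amplifying hardness by substituting an instance into itself is an established idea, used for longest paths [15] and common supersequences [16]. Schedules that must contain the paths of a graph are studied in [17], [18]. Optimal products of general matrices are also known to be hard to compute [19]. These results do not give ours, since here all update matrices come from one link matrix and the paths are the trajectories of one Markov chain.

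Section II describes the update scheme and reformulates its error. Section III proves the speed limit, and Section IV derives the hardness at a fixed accuracy. Section V treats convergence rates and clustering, and Section VI concludes. Three lemmas are proved in the Appendix.

*Notation:* The all-ones vector is $\mathbf 1$. For an index set $S$, the corresponding subvector and principal submatrix are $z_S$ and $Q_{SS}$. We put $\alpha:=\ln\frac1{1-m}$. A problem is *UG-hard* if it is NP-hard provided that the UGC holds. We use the ETH in the form that 3-SAT on $r$ variables has no $2^{o(r)}$-time algorithm.

## II. The Page Selection Problem

### A. PageRank and the Update Scheme

A *web graph* is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ pages, with no self-links or repeated links, in which each page $j$ has out-degree $n_j\ge1$. Let $Q_{ij}=(1-m)/n_j$ if $(j,i)\in\mathcal E$, and $Q_{ij}=0$ otherwise, where $m\in(0,1)$. The PageRank vector is the solution of
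$$x^*=Qx^*+\frac mn\mathbf 1 .$$

The following is the clustering-based scheme of [4], except that we allow the groups to overlap and to change over time.

**Algorithm 1.**

1. Start from $x=z=(m/n)\mathbf 1$.
2. At time $p$, select a set $S=S_p$ of pages. Let $\bar z_S=(I-Q_{SS})^{-1}z_S$, and let $\bar z$ vanish outside $S$.
3. Replace $x$ by $x+Q\bar z$, and $z$ by $z-\bar z+Q\bar z$.

We call $\theta=(S_1,\dots,S_T)$ a *schedule*. Its *width* is $\max_p|S_p|$. Its *size* $|\theta|=\sum_p|S_p|$ is the number of page updates, which is the measure used in the clustering experiments of [4]. Its error, relative to the initial one, is
$$\operatorname{err}(\theta):=\frac{\|x^*-x\|_1}{1-m}.$$

A schedule of single pages is a *word*. An update of page $i$ sends $n_i$ messages, so a word sends at least $|\theta|$ messages. A *sweep* is a word that lists each page once, and it sends $|\mathcal E|$ messages.

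The vector $u=x-z$ always satisfies $x=(m/n)\mathbf 1+Qu$. Hence an update of page $i$ is the Gauss–Seidel step
$$u_i\leftarrow u_i+z_i=\frac mn+(Qu)_i. \tag{1}$$

Any selection rule, including a greedy or randomized one, produces a schedule in each run. Lower bounds for all schedules therefore apply to all rules.

### B. Reformulation in Terms of Walks

A schedule *covers* a finite walk if the walk can be cut into consecutive, possibly empty pieces, with the $p$th piece lying in $S_p$. For a word, this means that the walk is a subsequence. Subwalks of a covered walk are covered.

Equivalently, place a token on the first page of the walk. At time $p$, move it along the walk for as long as it is in $S_p$. The walk is covered exactly when the token leaves its last page.

Let $X_1,X_2,\dots$ be the random walk that starts at a uniform page and follows uniform outgoing links. Let $J$ be the number of pages in its longest covered prefix. The next lemma is a probabilistic form of the walk expansion in [4]; see also the particle interpretation in [7].

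**Lemma 1.** *For every schedule,*
$$\operatorname{err}(\theta)=\|z\|_1/m=\mathbb E[(1-m)^J].$$
*This is the probability that $\theta$ fails to cover the walk when the walk is stopped with probability $m$ after each page.*

*Proof:* The identity $x^*-x=Q(I-Q)^{-1}z$ holds initially and is preserved by step 3. Since $z\ge0$ and the columns of $Q$ sum to $1-m$, the first equality follows.

We claim that $z_i=m\,\mathbb E[(1-m)^J;\,X_{J+1}=i]$, where the event $J=\infty$ contributes zero. This holds initially. An update on $S$ sets $z_S$ to zero and adds $\sum_{t\ge0}Q_{iS}Q_{SS}^tz_S$ to $z_i$ for $i\notin S$. By the Markov property, it changes the expectations in the same way. Summing over $i$ gives the second equality.

Finally, the stopped walk has more than $j$ pages with probability $(1-m)^j$. ∎

By the *power method* we mean the synchronous iteration from the same initial value. Its error after $k$ iterations is $(1-m)^k$, so it needs the work of $\lceil\ln(1/\varepsilon)/\alpha\rceil$ sweeps. More generally, the simultaneous updates of [4] move the token at most one step. Updating the same pages one after another does at least as well, so our lower bounds cover those updates too.

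**Example 1.** On a directed cycle swept in its natural order, every sweep after the first moves the token $n$ steps. This is $n$ times as fast as the power method. Now add the reverse of every link, and let $n$ be even. Updating the odd pages and then the even ones gives $J\in\{2s-1,2s\}$ after $s$ sweeps, a gain of only 2.

## III. A Speed Limit for Page Selection

We now show that the factor 2 in Example 1 can be exceeded substantially only if the graph has a preferred direction.

A web graph is *regular* if all in-degrees and out-degrees equal one number $d$. Its *bias* is
$$\beta(\mathcal G):=\max_{\text{orderings of }\mathcal V}\ \frac{\#\text{forward links}-\#\text{backward links}}{|\mathcal E|}\in[0,1].$$
Up to normalization, this is the advantage over a random ordering studied in [20].

**Theorem 1.** *On a regular web graph with bias $\beta$, every word $\theta$ with $|\theta|\le sn$ satisfies*
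$$\operatorname{err}(\theta)\ge1-2ms-\sqrt{s\beta}\qquad\text{for all }m\in(0,1).$$

*Proof:* Let $\tau=(n/m)(x-z)$, which is initially zero. By (1), an update of page $v$ sets
$$\tau_v\leftarrow1+\frac{1-m}{d}\sum_{u:(u,v)\in\mathcal E}\tau_u \tag{2}$$
and leaves the other entries unchanged. By induction, $\tau_v\le1/m$ at all times.

Let $\theta(p)$ be the page updated at time $p$, and let $\Delta_p\ge0$ be the increase of its entry. For $u\ne v$, define
$$I_{uv}:=\sum_{p<p':\ \theta(p)=u,\ \theta(p')=v}\Delta_p\Delta_{p'} .$$
From now on $\tau$ denotes the final vector, and $\bar\tau$ the mean of its entries. Then $I_{uv}+I_{vu}=\tau_u\tau_v$.

Multiply (2) at time $p$ by $\Delta_p$ and sum over $p$. If an entry increases from $t$ to $t+\Delta$, then $(t+\Delta)\Delta=\frac12[(t+\Delta)^2-t^2+\Delta^2]$. Therefore
$$\frac12\sum_v\tau_v^2+\frac12\sum_p\Delta_p^2=n\bar\tau+\frac{1-m}{d}\sum_{(u,v)\in\mathcal E}I_{uv}.$$
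Bound $1-m$ by 1 and substitute $2I_{uv}=\tau_u\tau_v+(I_{uv}-I_{vu})$. By regularity, $\sum_{(u,v)\in\mathcal E}\tau_u\tau_v\le d\sum_v\tau_v^2$. We obtain
$$\sum_p\Delta_p^2\le2n\bar\tau+\frac1d\sum_{(u,v)\in\mathcal E}(I_{uv}-I_{vu}). \tag{3}$$

To bound the last sum, we construct a random ordering. Independently, each page $v$ draws one of its update times $p$ with probability $m\Delta_p$, and draws no time with probability $1-m\tau_v$. Sort the pages that drew a time by these times. Arrange the remaining pages in uniformly random order, and put them as a block at the front or the back with equal probability.

If an endpoint of a link drew no time, the link is equally likely to be forward or backward. Thus, for every link $(u,v)$,
$$\Pr\{\text{forward}\}-\Pr\{\text{backward}\}=m^2(I_{uv}-I_{vu}).$$
The sum of the left-hand sides over all links is at most $\beta nd$. By (3) and the Cauchy–Schwarz inequality,
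$$(n\bar\tau)^2=\Big(\sum_p\Delta_p\Big)^2\le sn\Big(2n\bar\tau+\frac{\beta n}{m^2}\Big).$$
Hence $\bar\tau\le2s+\sqrt{s\beta}/m$. The update at time $p$ reduces $\|z\|_1$ by $m^2\Delta_p/n$, so $\operatorname{err}(\theta)=1-m\bar\tau$ by Lemma 1. ∎

The law of $J$ does not depend on $m$, which lets us sharpen this bound. Take $0<\mu<m$, and note that $1\le\ln(1-m)/\ln(1-\mu)\le\alpha/\mu$. Jensen's inequality and Theorem 1 with parameter $\mu$ give
$$\operatorname{err}(\theta)\ge\big(\mathbb E[(1-\mu)^J]\big)^{\alpha/\mu}\ge\big(1-2\mu s-\sqrt{s\beta}\big)^{\alpha/\mu}, \tag{4}$$
provided that the last base is positive. If all links are reciprocated, then $\beta=0$, and letting $\mu\to0$ yields $\operatorname{err}(\theta)\ge(1-m)^{2s}$. Example 1 shows that the constant 2 is sharp.

## IV. Hardness at a Fixed Accuracy

Theorem 1 allows us to pass from orderings to arbitrary words. We state the resulting hardness first for one prescribed accuracy.

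**Theorem 2.** *Fix $m,\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$. Given a regular web graph, it is UG-hard to distinguish the following cases:*

*(i) Some sweep has error at most $\varepsilon$.*

*(ii) Every word with error at most $\varepsilon$ has size greater than $(\frac12-\eta)\,n\ln(1/\varepsilon)/\alpha$.*

We use the theorem of Guruswami, Håstad, Manokaran, Raghavendra, and Charikar [14]. It states that for every $\gamma>0$, it is UG-hard to distinguish weighted digraphs in which some ordering makes at least a fraction $1-\gamma$ of the weight forward from those in which no ordering makes more than $\frac12+\gamma$ forward. Appendix A derives the following regular version.

**Lemma 2.** *For every $\delta>0$, it is UG-hard to distinguish regular web graphs with bias at least $1-\delta$ from those with bias at most $\delta$.*

*Proof of Theorem 2:* Suppose that the bias is at least $1-\delta$, and sweep in an ordering that attains it. The stopped walk is covered unless it uses a backward link. It uses fewer than $1/m$ links on average, and by regularity each is uniformly distributed. Hence the error is at most $\delta/m$.

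Suppose instead that the bias is at most $\delta$. Apply (4) with $s=(\frac12-\eta)\ln(1/\varepsilon)/\alpha$ and $\mu=\delta^{1/4}$. As $\delta\to0$, the resulting lower bound tends to $e^{-2\alpha s}=\varepsilon^{1-2\eta}>\varepsilon$.

Thus, for a small constant $\delta$, the two cases of Lemma 2 imply (i) and (ii), respectively. ∎

This gap is within a factor of about 2 of the largest possible when $\varepsilon$ is small. On every graph, a word with error at most $\varepsilon$ must contain at least $(1-\varepsilon)n$ pages, while $\lceil\ln(1/\varepsilon)/\alpha\rceil$ sweeps always suffice.

## V. Generalization to Convergence Rates and Web Clustering

Theorem 2 leaves three possibilities open. The asymptotic rate might be easier to optimize than the work for one accuracy. Group updates might overcome the lower bound. Finally, a loss polylogarithmic in $n$ might absorb the gap. This section addresses all three.

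### A. Main Result

The following reduction uses no complexity assumption.

**Theorem 3.** *For every $\eta\in(0,1/2)$, there are $\delta,m_0,C>0$ with the following property. Given a regular web graph $H$ with $M$ links and a rational $m\le m_0$, one can construct a strongly connected web graph $\mathcal G$ with $n\le M^{C\log(1/m)}$ pages, in time polynomial in $n$ and the input length, such that:*

*(i) If $\beta(H)\ge1-\delta$, then repeating one fixed word reaches every error $\varepsilon\le1/2$ with at most $m^{-\eta}|\mathcal E|\ln(1/\varepsilon)$ messages.*

*(ii) If $\beta(H)\le\delta$, then for every $\varepsilon\le1/2$, every schedule of width at most $n^{1-\eta}$ and error at most $\varepsilon$ has size at least $m^{-(1-\eta)}|\mathcal E|\ln(1/\varepsilon)$.*

Call a pair $(\mathcal G,m)$ *fast* if it satisfies the conclusion of (i), and *slow* if it satisfies that of (ii).

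**Corollary 1.** *Assume the UGC, and fix $\eta\in(0,1/2)$.*

*(a) For each fixed rational $m\le m_0$, it is NP-hard to distinguish fast pairs from slow ones.*

*(b) If the ETH also holds, there is $c>0$ such that no polynomial-time algorithm distinguishes them on the inputs with $n^{c/\log\log n}\le1/m\le n$.*

Both statements are proved in Section V-C.

### B. Construction of the Web Graph

Let $H$ have $N$ vertices and degree $d$, so that $M=Nd\ge2$. Take integers $\ell\ge16$ and $w\ge1$, and set
$$b:=\lceil\log_{4/3}(8\ell)\rceil,\qquad\delta:=\ell^{-3}e^{-\ell}.$$

We define graphs $D_0,D_1,\dots$, each with an *entry* page and an *exit* page. In $D_0$, the entry links to $w$ middle pages, each of which links to the exit. The graph $D_{k+1}$ consists of a new entry, a new exit, and one *station* for each vertex $v$ of $H$:

1. The station has junction pages $v^0,\dots,v^b$. The new entry links to $v^0$.
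2. Between $v^{j-1}$ and $v^j$ lies a *bundle* of $\ell d$ disjoint copies of $D_k$. Page $v^{j-1}$ links to their entries, and their exits link to $v^j$.
3. Page $v^b$ links to the new exit and to $\ell-1$ relay pages, which belong to the station. Each relay links to $u^0$ for all $d$ out-neighbors $u$ of $v$ in $H$.

A *passage* is a random walk in $D_k$ from a given page up to and including the exit. A passage in $D_{k+1}$ makes a sequence of *visits* to stations, and we call the corresponding sequence of vertices its *itinerary*. The itinerary is a random walk on $H$, stopped with probability $1/\ell$ after each vertex. For a passage from the entry, its first vertex is uniform.

Let $E_k$ be the number of links of $D_k$, counting one outgoing link for the exit. Then $E_0=2w+1\ge3$. Outside its copies of $D_k$, a station has at most $(b+2)\ell d$ outgoing links, and the new entry and exit contribute $N+1$. These total at most $3b\ell M$, so
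$$b\ell M\,E_k\le E_{k+1}\le2b\ell M\,E_k. \tag{5}$$

From any starting page, the mean number of pages in a passage of $D_k$ is at most
$$h_k:=3(2\ell b)^k .$$
This follows by induction from $3+\ell(bh_k+b+2)\le2\ell bh_k$.

The next two lemmas hold for every $w$. They are proved in Appendices B and C.

**Lemma 3.** *Let $\beta(H)\ge1-\delta$. For each $k$, there is a word $W_k$ on $D_k$ that sends at most $(5b)^kE_k$ messages and, for every starting page, fails to cover the passage with probability at most $1/2$. For $k=1$, this probability is at most $2e^{-\ell}$.*

**Lemma 4.** *Let $\beta(H)\le\delta$. A schedule on $D_k$ of width at most $w$ and size at most*
$$t_k:=\frac w2\Big(\frac{\ell^2M}{32}\Big)^k$$
*covers the passage from the entry with probability at most $1/2$.*

For $k\ge1$, we obtain a web graph $\mathcal G_k$ by joining the exit of $D_k$ to its entry through a directed *return path* of $h_k$ new pages. This graph is strongly connected. By (5), we have $h_k\le E_k$ and
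$$n\le|\mathcal E|=E_k+h_k\le6w(2b\ell M)^k. \tag{6}$$
We choose $w=\big(6(2b\ell M)^k\big)^{\lceil1/\eta\rceil}$. Then $n\le w^{1+\eta}$, and hence $n^{1-\eta}\le w$. For fixed $\ell$ and $\eta$, we also have $n=M^{O(k)}$.

### C. Analysis of the Convergence Speed

*Proof of Theorem 3:* Write $h=h_k$. We first derive two bounds on $\mathcal G_k$ that hold for every $m$.

*Upper bound.* Let $\beta(H)\ge1-\delta$, and let $R$ list the return path in order. The word $RW_kR$ sends at most $3(5b)^k|\mathcal E|$ messages. Wherever the token starts, it is in $D_k$ after the first $R$. With probability at least $1/2$, the word $W_k$ then takes it past the exit, and the second $R$ moves it $h$ steps. By Lemma 1 and the Markov property, each repetition multiplies the error by at most
$$\tfrac12+\tfrac12(1-m)^h. \tag{7}$$

*Lower bound.* Let $\beta(H)\le\delta$, and let $\theta$ have width at most $w$. Cut the infinite random walk after each occurrence of the last page of the return path. This gives an initial segment followed by independent *laps*. Each lap consists of a passage from the entry and the return path. The initial segment and each lap have mean length at most $2h$.

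A lap is *reached* if the token arrives at its first page, at time $p$ say. This event and the time $p$ depend only on the walk before the lap. If $\nu$ is the number of laps reached, it follows that
$$\mathbb E J\le2h(1+\mathbb E\nu).$$

Call a reached lap *costly* if it is not covered by the longest block $S_p,S_{p+1},\dots$ of size at most $t_k$. By Lemma 4, a reached lap is costly with conditional probability at least $1/2$.

Suppose that the token completes a costly lap at time $p'$. Then $S_p,\dots,S_{p'}$ has size greater than $t_k$, so $S_{p+1},\dots,S_{p'}$ has size greater than $t_k-w\ge t_k/2$. These latter blocks are disjoint for different laps, and at most one reached lap is incomplete. Thus there are at most $1+2|\theta|/t_k$ costly laps. Consequently $\mathbb E\nu\le2+4|\theta|/t_k$, and
$$\mathbb EJ\le6h+8h|\theta|/t_k .$$

By Jensen's inequality, $\operatorname{err}(\theta)\le\varepsilon$ implies $\ln(1/\varepsilon)\le\alpha\,\mathbb EJ$. Moreover, (6) gives $t_k\ge|\mathcal E|\,h/\big(36(128b^2)^k\big)$. Therefore
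$$|\theta|\ge\frac{t_k\ln(1/\varepsilon)}{16\alpha h}\ge\frac{|\mathcal E|\ln(1/\varepsilon)}{576\,\alpha\,(128b^2)^k}\qquad\text{whenever }\ln(1/\varepsilon)\ge12\alpha h. \tag{8}$$

*Choice of parameters.* Since $b=O(\log\ell)$, we can fix $\ell$ so that $128b^2\le(2\ell b)^{\eta/2}$. Put $m_0=(960\ell b)^{-2/\eta}$. Given $m\le m_0$, let $k$ be the largest integer with $mh_k\le1/32$, and take $\mathcal G=\mathcal G_k$. Then $1\le k=O(\log(1/m))$, and
$$mh>\frac1{64\ell b},\qquad(5b)^k\le(128b^2)^k\le m^{-\eta/2}.$$

In case (i), the factor (7) is at most $e^{-mh/4}$. For $\varepsilon\le1/2$, at most $5\ln(1/\varepsilon)/(mh)$ repetitions are therefore needed. The number of messages is at most
$$960\ell b\,(5b)^k|\mathcal E|\ln(1/\varepsilon)\le m^{-\eta}|\mathcal E|\ln(1/\varepsilon).$$

In case (ii), we have $\alpha\le1.1m$, and so $12\alpha h<\ln2$. Thus (8) applies to every $\varepsilon\le1/2$. Its last denominator is at most $634\,m^{1-\eta/2}\le m^{1-\eta}$. ∎

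*Proof of Corollary 1:* Part (a) follows from Lemma 2 and Theorem 3, since the construction is polynomial for fixed $m$.

For (b), Lemma 2 turns a 3-SAT formula on $r$ variables into a graph $H$ with $M=r^{O(1)}$. Apply Theorem 3 with $m=2^{-\lceil\sqrt r\rceil}$. Then $\log n=O(\sqrt r\log r)$. For large $r$, we also have $n\ge w\ge h^2\ge1/m$. Hence
$$\log n/\log\log n=O(\sqrt r)=O(\log(1/m)),$$
so the pair lies in the stated range for a suitable $c$. An algorithm polynomial in $n$ would decide the formula in time $2^{o(r)}$. ∎

The same construction applies to the convergence rate at any fixed teleportation parameter, including $m=0.15$.

**Proposition 1.** *Fix $m\in(0,1)$, $\eta\in(0,1/2)$, and $K>1$. There are $\kappa,\varepsilon_0>0$ such that it is UG-hard to distinguish the following cases:*

*(i) Repeating one word reaches every error $\varepsilon\le\varepsilon_0$ with at most $\kappa|\mathcal E|\ln(1/\varepsilon)$ messages.*

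*(ii) For every $\varepsilon\le\varepsilon_0$, every schedule of width at most $n^{1-\eta}$ and error at most $\varepsilon$ has size at least $K\kappa|\mathcal E|\ln(1/\varepsilon)$.*

*Proof:* Apply Lemma 2 and use $\mathcal G_1$, for which $h=6\ell b$. Take $\ell$ so large that $\alpha h\ge\ell$, and set $\varepsilon_0=e^{-12\alpha h}$.

If the bias is high, the last assertion of Lemma 3 improves (7) to $2e^{-\ell}+e^{-\alpha h}\le e^{-\ell/2}$. At most $3\ln(1/\varepsilon)/\ell$ repetitions are needed, which gives (i) with $\kappa=45b/\ell$.

If the bias is low, (8) applies with $k=1$. The ratio of the two bounds is a constant times $\ell/(\alpha b^3)$, which exceeds $K$ for large $\ell$. ∎

These results also restrict rules that construct schedules. The error of a listed schedule can be computed exactly in polynomial time. A polynomial-time rule that beat the bound of Theorem 3(ii) at $\varepsilon=1/2$ on every fast pair would therefore distinguish fast pairs from slow ones. The same holds at $\varepsilon=n^{-2}$, and the rule may be centralized and know the whole graph.

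The exponent in Corollary 1 is the best possible. At $\varepsilon=n^{-2}$, every page must be updated at least once, so the power method is within a factor $O(m^{-1}\log n)$ of the optimum. The gap between fast and slow pairs is $m^{-(1-2\eta)}$. Thus, under the UGC and the ETH, for each fixed $\zeta>0$ no polynomial-time algorithm achieves a factor $m^{-(1-\zeta)}(\log n)^{O(1)}$. Nor can one achieve $n^{c'/\log\log n}$, for some $c'>0$.

## VI. Conclusion

We have proved a speed limit for arbitrary sequences of page updates on regular graphs, and used it to obtain nearly tight hardness of page selection under the UGC. The hardness extends to convergence rates and to exact updates on groups of up to $n^{1-\eta}$ pages.

The results are worst-case statements about Algorithm 1. They do not restrict over-relaxation or other solvers, and they leave room for good selection rules on structured graphs. We have not determined whether the gap $m^{-(1-2\eta)}$ remains hard when $1/m$ is a fixed power of $n$.

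## Appendix

### A. Proof of Lemma 2

Define the bias of a weighted digraph by replacing numbers of links with weights, normalized to total 1. By [14], for any $\gamma>0$ it is UG-hard to distinguish bias at least $1-\gamma$ from bias at most $\gamma$. We use two facts.

First, the bias is 1-Lipschitz in the $\ell_1$ norm of the normalized weights.

Second, it is unchanged by *splitting*: replacing each vertex by several copies and spreading each weight evenly over the corresponding pairs of copies. Indeed, any ordering of the original vertices extends to the copies with the same value. Conversely, given an ordering of the copies, choosing one random copy of each vertex gives an ordering of the original vertices with the same expected value.

We transform an instance on $r$ vertices in three polynomial-time steps, each changing the bias by $O(\gamma)$.

*1) Balancing.* Let $U$ be the set of vertices whose out-weight exceeds their in-weight, and let $D$ be their total excess. Placing $U$ first, with random orders inside $U$ and its complement, shows that the bias is at least $D$. If $D>\gamma$, the instance cannot have low bias, and we output a directed cycle of length at least $2/\delta$. Otherwise, add total weight $D$ on pairs leading from the complement into $U$, so that the weights form a circulation, and normalize.

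*2) Equalizing the degrees.* Multiply the weights by $\lceil r^2/\gamma\rceil$. By the integrality theorem for flows, they can be rounded up or down to an integer circulation $(g_{uv})$. Delete isolated vertices, and split each $v$ into $d_v=\sum_ug_{vu}$ copies. The weights $g_{uv}/(d_ud_v)$ form a doubly stochastic matrix $P$ with zero diagonal, of polynomial order $r'$.

Choose a prime $q\ge\max\{r'/\gamma,\gamma^{-4}\}$ of polynomial size. By integrality again, round $qP$ entrywise to an integer matrix $P'$ whose row and column sums all equal $q$.

*3) Removing the weights.* Replace each index $i$ by a cloud of pages $(i,x,y)$, where $x,y\in\mathbb F_q$. Link $(i,x,y)$ to $(j,x',y')$ when
$$y+y'-xx'\in\{1,\dots,P'_{ij}\}\pmod q .$$
This is a regular web graph of degree $q^2$. We compare it with the weighted graph obtained by splitting each index of $P'$ into $q^2$ copies.

Fix $i,j$ and one residue $c$. Let $B$ be the $q^2\times q^2$ incidence matrix of the relation $y+y'-xx'=c$. Its row and column sums are $q$, and
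$$BB^T=qI+\mathbf 1\mathbf 1^T-I_q\otimes\mathbf 1_q\mathbf 1_q^T .$$
Hence $B$ and $\bar B:=\mathbf 1\mathbf 1^T/q$ both have total weight $q^3$, and $\|B-\bar B\|_2\le\sqrt q$. Their weights on any rectangle differ by at most $q^{5/2}$.

Given an ordering, cut cloud $i$ into $\lceil1/\gamma\rceil$ consecutive blocks of at most $2\gamma q^2$ pages. For a block $X$, let $Y$ and $Y'$ be the pages of cloud $j$ that follow its last and its first page, respectively. In either matrix, the forward weight leaving $X$ lies between the weights of $X\times Y$ and $X\times Y'$. The sets $Y'\setminus Y$ are disjoint for different blocks. The forward weights of $B$ and $\bar B$ therefore differ by at most
$$\lceil1/\gamma\rceil q^{5/2}+2\gamma q^3=O(\gamma q^3).$$
Summing over $i,j,c$ shows that the bias changes by $O(\gamma)$.

Taking $\gamma$ small enough relative to $\delta$ completes the proof. ∎

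### B. Proof of Lemma 3

We first construct a word on $H$ that works from every starting vertex. Fix an ordering of $H$ with at most $\delta M$ backward links. Let $\phi(v)$ be the probability that an itinerary starting at $v$ uses a backward link. By regularity, the mean of $\phi$ is at most $\ell\delta$. The set $Z=\{v:\phi(v)>e^{-\ell}\}$ thus has at most $N/\ell^2$ vertices.

Let $\omega$ consist of $\ell^2$ sweeps of $Z$, followed by one sweep of $H$ in the fixed ordering. Then $|\omega|\le2N$. An itinerary begins with more than $\ell^2$ vertices in $Z$ with probability at most $(1-1/\ell)^{\ell^2}\le e^{-\ell}$. From its first vertex outside $Z$ onward, it uses a backward link with probability at most $e^{-\ell}$. If neither event occurs, $\omega$ covers it. So from any start, $\omega$ fails with probability at most $2e^{-\ell}$.

Let $W_0$ list the entry, the middle pages, and the exit. It covers every passage and sends $y_0=E_0$ messages.

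Suppose that $W_k$ sends $y_k$ messages and has failure probability at most $\pi_k$ from every start. Define a word $T_v$ on station $v$ as follows. For $j=1,\dots,b$, list $v^{j-1}$ and then run $W_k$ a total of $b$ times in every copy of the $j$th bundle. Finish with $v^b$ and the relays. This word sends at most
$$b^2\ell d\,y_k+(b+2)\ell d\le2b^2\ell d\,y_k$$
messages.

The word $W_{k+1}$ lists the entry and all relays, then $\omega$ with each letter $v$ replaced by $T_v$, and finally the exit. Hence
$$y_{k+1}\le N+\ell M+4b^2\ell M\,y_k+1\le5b^2\ell M\,y_k .$$
Together with (5), this gives $y_k\le(5b)^kE_k$ for all $k$.

A passage in $D_{k+1}$ is covered if $\omega$ covers its itinerary and each of its passages through a copy of $D_k$ is covered by $b$ repetitions of $W_k$. By the Markov property, each of the latter fails with probability at most $\pi_k^b$. Their mean number is at most $\ell b$. We may therefore take
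$$\pi_0=0,\qquad\pi_{k+1}=2e^{-\ell}+\ell b\,\pi_k^b .$$
Thus $\pi_1=2e^{-\ell}$. Since $\ell b\,2^{-b}\le\ell(3/4)^b\le1/8$, induction gives $\pi_k\le1/2$. ∎

### C. Proof of Lemma 4

The *size of a schedule in a set* $U$ is $\sum_p|S_p\cap U|$. Whether a walk inside $U$ is covered depends only on these intersections.

For $k=0$, a schedule of size at most $w/2$ touches at most half of the middle pages, which proves the claim. Assume the claim for $k$, and put
$$\sigma:=\ell d\,t_k/2\ge4w .$$

*One station.* Consider a fixed schedule of width at most $w$ whose size in station $v$ is at most $\sigma$. In each bundle, at most half of the copies receive size greater than $t_k$. A visit chooses its copy uniformly, so its passage through that bundle is covered with probability at most $\frac12+\frac12\cdot\frac12=\frac34$. The $b$ passages are independent. Hence the visit is covered with probability at most
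$$(3/4)^b\le\frac1{8\ell}. \tag{9}$$

*Quick visits.* Now let $\theta$ be a schedule on $D_{k+1}$ of width at most $w$ and size at most $t_{k+1}$. Run the token from the entry. Suppose that it arrives at $v^0$ at time $p$. Call the ensuing visit *quick* if it is covered by the longest block $S_p,S_{p+1},\dots$ whose size in station $v$ is at most $\sigma$.

This block is determined by the walk before the visit, so (9) applies conditionally on that walk. The mean number of visits is at most $\ell$. Thus a quick visit occurs with probability at most $1/8$.

*A word on $H$.* Let $C_v(p)$ be the size of $S_1,\dots,S_p$ in station $v$. Mark time $p$ with the letter $v$ if
$$\lfloor2C_v(p)/\sigma\rfloor>\lfloor2C_v(p-1)/\sigma\rfloor .$$
Let $\theta'$ list all marks in order of time, with ties broken in a fixed way. This word depends only on $\theta$. Since the stations are disjoint,
$$|\theta'|\le\frac{2t_{k+1}}\sigma=\frac{\ell N}8 .$$

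Suppose that $\theta$ covers the passage and that no visit is quick. Consider a visit to station $v$ that begins at time $p$ and is completed at time $p'$. The block $S_p,\dots,S_{p'}$ has size greater than $\sigma$ in that station. After removing its first and last sets, size greater than $\sigma-2w\ge\sigma/2$ remains. Hence some time strictly between $p$ and $p'$ is marked $v$. The next visit begins no earlier than $p'$, so these marks occur in the order of the visits. It follows that $\theta'$ covers the itinerary.

Apply Lemma 1 and Theorem 1 to $H$, with teleportation parameter $1/\ell$ and $s=\ell/8$. The word $\theta'$ covers the itinerary with probability at most
$$\frac14+\sqrt{\frac{\ell\delta}8}\le\frac38 .$$
Adding the probability of a quick visit, we conclude that $\theta$ covers the passage with probability at most $1/2$. ∎

## References

[1] S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 30:107–117, 1998.

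[2] H. Ishii and R. Tempo. Distributed randomized algorithms for the PageRank computation. *IEEE Trans. Autom. Control*, 55:1987–2002, 2010.

[3] K. You, R. Tempo, and L. Qiu. Distributed algorithms for computation of centrality measures in complex networks. *IEEE Trans. Autom. Control*, 62:2080–2094, 2017.

[4] A. Suzuki and H. Ishii. Efficient PageRank computation via distributed algorithms with web clustering. arXiv preprint, July 2019.

[5] F. McSherry. A uniform approach to accelerated PageRank computation. In *Proc. WWW*, 2005.

[6] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *Proc. FOCS*, 2006.

[7] K. Avrachenkov, P. Brown, and N. Litvak. Red Light Green Light method for solving large Markov chains. arXiv:2008.02710, 2020.

[8] K. Avrachenkov, L. Gregoris, and N. Litvak. Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391, 2026.

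[9] A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

[10] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC*, pages 767–775, 2002.

[11] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62:367–375, 2001.

[13] R. S. Varga. Orderings of the successive overrelaxation scheme. *Pacific J. Math.*, 9:925–939, 1959.

[14] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 40:878–914, 2011.

[15] D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18:82–98, 1997.

[16] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.*, 24:1122–1139, 1995.

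[17] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. In *Proc. WADS*, 2023.

[18] S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, and H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.

[19] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems*, 10:31–40, 1997.

[20] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *Proc. FOCS*, 2007.
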